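\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\renewcommand{\S}{\mathsf{S}}
\newcommand{\E}{\mathsf{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\s}{\mathbf{s}}

\title{Know-How without Harmony:\\ A Short Proof of Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge, coalition strategies, and
coalition know-how for finitely many agents in nondeterministic transition
systems that never halt. Their completeness proof arranges maximal consistent
sets into a tree and builds pairs of such sets simultaneously, in ``harmony''.
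This paper gives a short, self-contained proof of their theorem that needs
neither construction. A parity condition replaces the tree, and two ordinary
applications of Lindenbaum's lemma replace harmony. The argument yields strong
completeness for the same axioms and the same semantics.
\end{abstract}

\section{Introduction}

An agent $a$ stands at a door with a keypad. Some password opens the door, but
nobody has told her which one. If $p$ says that the door is open, then she has
a strategy to achieve $p$, written $\S_a p$. She even knows this, written
$\K_a\S_a p$. Still, whatever she decides to type, she cannot rule out that the
password is something else. So she does not know how to achieve $p$, written
$\neg\E_a p$.

Naumov and Tao~\cite{nt17,nt18} proved that eleven axioms capture all valid
properties of the coalition versions of modalities $\K$, $\S$, and $\E$, when
the set of agents is finite and transitions are always possible but need not be
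deterministic. In this paper we give a simpler proof of their theorem. It takes
for granted only the deduction theorem, Lindenbaum's lemma, and the Boolean
properties of maximal consistent sets. We begin with an informal account of its
three ingredients.

\subsection{Passwords}

The keypad is all that we need to separate strategies from know-how. In our
canonical model, agents vote by requesting formulae. If a coalition is supposed
to know how to achieve $\psi$, then its unanimous request for $\psi$ is
granted. If it is only supposed to have a strategy, then the request must come
with the password of the current state. No agent sees the password. Hence, once
the votes are fixed, there is an indistinguishable state in which all submitted
passwords are wrong.

\subsection{Shared Secrets}

Suppose that agents $a$ and $b$ hold one bit each, and that a secret is the sum
of the two bits modulo two. Together the agents know the secret. Yet the secret
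can be changed without $a$ noticing, by flipping the bit of $b$. We share in
this way, among the members of each nonempty coalition $D$, the truth values of
all formulae $\K_D\psi$ and $\E_D\psi$. A coalition $C$ can then recover the
secrets of its subcoalitions, while any other secret can be changed by an agent
outside $C$. This takes care of distributed knowledge without a tree.

\subsection{Defeating a Strategy}\label{defeating section}

The hard step of the original proof is to show that, if $\E_C\phi$ is supposed
to be false, then each strategy of $C$ fails somewhere. This takes two states:
a state $w'$ that $C$ cannot tell from the present one, and a successor $u$ of
$w'$ in which $\phi$ is false. The two choices constrain each other.
In~\cite{nt18}, two sets of formulae are therefore extended together, under an
invariant called harmony, until they reach complete harmony.

Our main observation is that a single formula expresses everything that $u$
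needs from $w'$. Under a fixed strategy, only finitely many requests of $C$ are
granted without a password. Let $\chi$ be their conjunction. Then $w'$ only has
to permit an outcome in which $\chi$ holds and $\phi$ fails. In other words, it
has to satisfy $\neg\S_\varnothing(\chi\to\phi)$. Such a state exists because
the axioms prove
\[
\E_C\chi\wedge\neg\E_C\phi\to\neg\K_C\S_\varnothing(\chi\to\phi).
\]
So we can choose $w'$ first and $u$ afterwards.

\subsection{Literature Review}

Coalition logic and its cooperation principle are due to Pauly~\cite{p02}.
{\AA}gotnes and Alechina~\cite{aa19} axiomatized its extensions with group
knowledge. The theorem proved here was announced in~\cite{nt17} and established
in~\cite{nt18}, where Sections~6.3 and~6.4 develop harmony. We are not aware of
another proof of it. Naumov and Tao also treated know-how under perfect recall,
without modality $\S$~\cite{nt18recall}. Jiang and Naumov~\cite{jn24} proved
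strong completeness for a related logic of belief-based strategies in games
that may halt. Both of these papers use trees.

Canonical mechanisms in which agents vote for formulae are standard; see
Goranko and van Drimmelen~\cite{gd06}. Our mechanism is a simplified form of
those in~\cite{nt18,jn24}, where a vote consists of a formula and a state. A
password does the work of that state, and also of the ``clones''
in~\cite{jn24}. Lemmas~\ref{lifting}, \ref{agreement}, and~\ref{witness} below
are routine, and versions of them appear, for example, in~\cite{nt18recall}.

The tree construction for distributed knowledge comes from Fagin, Halpern, and
Vardi~\cite{fhv92}, and was streamlined by W\'ang and {\AA}gotnes~\cite{wa20}.
The idea of using sums instead is not ours. Sharing a secret by parity is
folklore in cryptography. Balbiani and van Ditmarsch~\cite{bd24} use a copying
construction based on symmetric differences to turn group relations into
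intersections, and Wang~\cite{w26} uses additive shares to represent simplicial
models. What this paper contributes is the elimination of harmony, together
with a canonical model, built directly from shares of formulae and passwords,
in which each remaining step takes a few lines.

\subsection{Paper Outline}

Sections~\ref{syntax section} and~\ref{axioms section} recall the semantics and
the axioms of~\cite{nt17}. Section~\ref{derivations section} contains the two
derivations that we need. Soundness is checked in
Section~\ref{soundness section} and completeness is proved in
Section~\ref{completeness section}. Section~\ref{conclusion section} sums up.

\section{Syntax and Semantics}\label{syntax section}

Fix a finite set $\A$ of agents, whose subsets are called \emph{coalitions},
and a nonempty set of propositional variables. The latter is countable
in~\cite{nt17,nt18}, but we do not need this assumption.

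\begin{definition}
The set $\Phi$ of formulae is generated by
\[
\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\K_C\phi\;|\;\S_C\phi\;|\;\E_C\phi,
\]
where $p$ ranges over propositional variables and $C$ over coalitions.
\end{definition}

Symbols $\top$, $\bot$, and $\wedge$ are the usual abbreviations. The
conjunction of a finite set of formulae is taken in some fixed order, and the
conjunction of the empty set is $\top$.

\begin{definition}\label{system}
An epistemic transition system $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of
\begin{enumerate}
\item a set $W$ of states, with an equivalence relation $\sim_a$ on it for each
agent $a$,
\item a nonempty set $V$ of votes,
\item a mechanism $M\subseteq W\times V^\A\times W$ that never halts: for all
$w\in W$ and $\s\in V^\A$, some $u\in W$ satisfies $(w,\s,u)\in M$,
\item a set $\pi(p)\subseteq W$ for each propositional variable $p$.
\end{enumerate}
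\end{definition}

We write $w\sim_C w'$ when $w\sim_a w'$ for all $a\in C$. In particular,
$\sim_\varnothing$ relates any two states. A \emph{profile} of $C$ is an
element $\s=\{s_a\}_{a\in C}$ of $V^C$. We write $w\to_\s u$ when
$(w,\s',u)\in M$ for some $\s'\in V^\A$ that extends $\s$.

\begin{definition}\label{sat}
Satisfaction of a formula in a state $w$ is given by the following clauses:
\begin{enumerate}
\item $w\Vdash p$ iff $w\in\pi(p)$,
\item $w\Vdash\neg\phi$ iff $w\nVdash\phi$,
\item $w\Vdash\phi\to\psi$ iff $w\nVdash\phi$ or $w\Vdash\psi$,
\item $w\Vdash\K_C\phi$ iff $w'\Vdash\phi$ whenever $w\sim_C w'$,
\item $w\Vdash\S_C\phi$ iff there is $\s\in V^C$ such that $u\Vdash\phi$
whenever $w\to_\s u$,
\item $w\Vdash\E_C\phi$ iff there is $\s\in V^C$ such that $u\Vdash\phi$
whenever $w\sim_C w'\to_\s u$.
\end{enumerate}
\end{definition}

\section{Axioms}\label{axioms section}

The system of Naumov and Tao has as axioms all propositional tautologies and
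all instances of the schemes below.
\begin{enumerate}
\item Truth: $\K_C\phi\to\phi$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Monotonicity: $\K_C\phi\to\K_D\phi$, for $C\subseteq D$,
\item Cooperation: $\S_C(\phi\to\psi)\to(\S_D\phi\to\S_{C\cup D}\psi)$, for
disjoint $C$ and $D$,
\item Strategic Negative Introspection: $\neg\E_C\phi\to\K_C\neg\E_C\phi$,
\item Epistemic Cooperation:
$\E_C(\phi\to\psi)\to(\E_D\phi\to\E_{C\cup D}\psi)$, for disjoint $C$ and $D$,
\item Strategic Truth: $\E_C\phi\to\S_C\phi$,
\item Epistemic Determinicity:
$\E_C(\phi\to\psi)\to(\K_C\S_\varnothing\phi\to\E_C\psi)$,
\item Empty Coalition: $\K_\varnothing\phi\to\E_\varnothing\phi$,
\item Nontermination: $\neg\S_C\bot$.
\end{enumerate}
Its theorems are obtained from the axioms by Modus Ponens, Necessitation (from
$\phi$ infer $\K_C\phi$), and Strategic Necessitation (from $\phi$ infer
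$\E_C\phi$). For $X\subseteq\Phi$, notation $X\vdash\phi$ means that Modus
Ponens alone leads from $X$ and the theorems to $\phi$. Set $X$ is
\emph{consistent} if $X\nvdash\bot$.

As in propositional logic, relation $\vdash$ satisfies the deduction theorem
and Lindenbaum's lemma: if $X\nvdash\phi$, then some maximal consistent set
includes $X$ and omits $\phi$. Maximal consistent sets are closed under
$\vdash$ and respect the Boolean connectives.

\section{Derivation Examples}\label{derivations section}

The first lemma moves a derivation under a modality.

\begin{lemma}\label{lifting}
Let $\psi_1,\dots,\psi_k\vdash\phi$, where $k\ge 0$. Then
\begin{enumerate}
\item $\K_C\psi_1,\dots,\K_C\psi_k\vdash\K_C\phi$,
\item $\Box_{D_1}\psi_1,\dots,\Box_{D_k}\psi_k\vdash\Box_C\phi$, where $\Box$
is $\S$ or $\E$, and $D_1,\dots,D_k$ are pairwise disjoint, possibly empty,
subsets of $C$.
\end{enumerate}
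\end{lemma}
\begin{proof}
By the deduction theorem, $\theta=\psi_1\to(\dots\to(\psi_k\to\phi))$ is a
theorem. For the first claim, apply Necessitation to $\theta$ and then
Distributivity $k$ times. For the second, let
$D_0=C\setminus(D_1\cup\dots\cup D_k)$. Both $\E_{D_0}\theta$ and
$\S_{D_0}\theta$ are theorems, by Strategic Necessitation and Strategic Truth.
Now apply Epistemic Cooperation or Cooperation $k$ times.
\end{proof}

The second lemma contains the principle from Section~\ref{defeating section}
and its counterpart for modality $\S$.

\begin{lemma}\label{key}
$\S_C\chi,\;\S_\varnothing(\chi\to\phi)\vdash\S_C\phi$\quad and\quad
$\E_C\chi,\;\K_C\S_\varnothing(\chi\to\phi)\vdash\E_C\phi$.
\end{lemma}
\begin{proof}
The first claim is immediate from Cooperation. For the second,
$\chi\vdash(\chi\to\phi)\to\phi$ gives
$\E_C\chi\vdash\E_C((\chi\to\phi)\to\phi)$ by Lemma~\ref{lifting}, and
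\[
\E_C((\chi\to\phi)\to\phi)\to(\K_C\S_\varnothing(\chi\to\phi)\to\E_C\phi)
\]
is an instance of Epistemic Determinicity.
\end{proof}

\section{Soundness}\label{soundness section}

This direction is the usual verification.

\begin{theorem}\label{soundness}
If $X\vdash\phi$, then in any epistemic transition system each state that
satisfies all formulae of $X$ satisfies $\phi$.
\end{theorem}
\begin{proof}
Axioms 1--4 hold because each $\sim_C$ is an equivalence relation and
${\sim_D}\subseteq{\sim_C}$ for $C\subseteq D$. For axioms 5 and 7, take the
union of the two given profiles. A transition consistent with the union is
consistent with both, and $\sim_{C\cup D}$ is included in both $\sim_C$ and
$\sim_D$. Axiom 6 holds because the truth of $\E_C\phi$ depends only on the
$\sim_C$-class of the state, and axiom 8 because $\sim_C$ is reflexive.

For axiom 9, let $\s$ witness $w\Vdash\E_C(\phi\to\psi)$ and let
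$w\Vdash\K_C\S_\varnothing\phi$. If $w\sim_C w'\to_\s u$, then
$u\Vdash\phi\to\psi$ and $w'\Vdash\S_\varnothing\phi$. The latter gives
$u\Vdash\phi$, so $u\Vdash\psi$. Axiom 10 holds because $\K_\varnothing\phi$
makes $\phi$ true in all states. Axiom 11 holds because each profile extends to
a profile of $\A$ and the mechanism never halts.

If $\phi$ is true in all states, then so are $\K_C\phi$ and, since $V$ is
nonempty, $\E_C\phi$. Modus Ponens preserves truth in each state. Hence all
theorems are true in all states, and the claim follows.
\end{proof}

\section{Completeness}\label{completeness section}

After two facts about maximal consistent sets, we define the states and the
mechanism of the canonical system. Lemmas~\ref{K lemma}, \ref{S lemma},
and~\ref{H lemma} match the three modal clauses of Definition~\ref{sat}. The
completeness theorem is stated at the end of the section.

\subsection{Maximal Consistent Sets}

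In this subsection, $X$ and $Y$ are maximal consistent sets. For a modality
$\Box$, let $X/\Box=\{\psi\mid\Box\psi\in X\}$.

\begin{definition}
A $D$-formula is a formula of the form $\K_D\psi$ or $\E_D\psi$. Let
$X\approx_C Y$ if $X$ and $Y$ contain the same $D$-formulae for every
$D\subseteq C$.
\end{definition}

\begin{lemma}\label{agreement}
If $X/\K_C\subseteq Y$, then $X\approx_C Y$.
\end{lemma}
\begin{proof}
Let $D\subseteq C$ and let $\lambda$ be a $D$-formula, so that
$\neg\lambda\to\K_D\neg\lambda$ is an instance of axiom 2 or 6. If
$\lambda\notin X$, then $\K_C\neg\lambda\in X$ by Monotonicity, and so
$\lambda\notin Y$. Thus, every $D$-formula in $Y$ is in $X$. If
$\lambda\notin Y$, then the $D$-formula $\K_D\neg\lambda$ is in $Y$, hence in
$X$, and so $\lambda\notin X$ by Truth.
\end{proof}

\begin{lemma}\label{witness}
Let $\Box$ be $\K_C$ or $\S_\varnothing$. If $\Box\phi\notin X$, then there is
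a maximal consistent set $Y\supseteq X/\Box$ such that $\phi\notin Y$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lifting}, $X/\Box\vdash\phi$ would imply $\Box\phi\in X$. Thus,
$X/\Box\nvdash\phi$ and Lindenbaum's lemma applies.
\end{proof}

\subsection{Canonical States}

\begin{definition}
A sharing of a set $X\subseteq\Phi$ among a coalition $C$ is a family
$\{T_a\}_{a\in C}$ of arbitrary subsets of $\Phi$, called shares, such that for
each nonempty $D\subseteq C$ and each $D$-formula $\lambda$,
\begin{equation}\label{parity}
\lambda\in X\quad\text{iff}\quad
\lambda\in T_a\text{ for an odd number of agents }a\in D.
\end{equation}
\end{definition}

\begin{lemma}\label{extension}
Each sharing of $X$ among $C$ extends to a sharing of $X$ among $\A$.
\end{lemma}
\begin{proof}
Start by giving the empty share to each agent outside $C$. For each coalition
$D\nsubseteq C$, pick an agent $b\in D\setminus C$ and add to $T_b$ all
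$D$-formulae for which~(\ref{parity}) fails. This corrects their parity. It
affects no other instance of~(\ref{parity}), because a formula is a $D$-formula
for at most one $D$.
\end{proof}

Fix a maximal consistent set $X_0$. The canonical system depends on this set.

\begin{definition}\label{states}
Set $W$ consists of all triples $w=(X_w,T_w,n_w)$ in which
\begin{enumerate}
\item $X_w$ is a maximal consistent set such that $X_w\approx_\varnothing X_0$,
\item $T_w$ is a sharing of $X_w$ among $\A$,
\item $n_w$ is any natural number, called the password of $w$.
\end{enumerate}
Let $w\sim_a w'$ if agent $a$ has the same share in $T_w$ and in $T_{w'}$. Let
$\pi(p)=\{w\in W\mid p\in X_w\}$.
\end{definition}

Clearly, each $\sim_a$ is an equivalence relation. Lemma~\ref{extension} for
$C=\varnothing$ shows that there are enough states.

\begin{corollary}\label{enough}
Each maximal consistent set $Y\approx_\varnothing X_0$ equals $X_u$ for some
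$u\in W$.
\end{corollary}

For nonempty $D$, condition~(\ref{parity}) determines the $D$-formulae of $X_w$
from the shares of the members of $D$. The $\varnothing$-formulae of $X_w$ are
those of $X_0$. This gives the next statement.

\begin{corollary}\label{transfer}
If $w\sim_C w'$, then $X_w\approx_C X_{w'}$.
\end{corollary}

\begin{lemma}\label{K lemma}
$\K_C\phi\in X_w$ iff $\phi\in X_{w'}$ whenever $w\sim_C w'$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Use Corollary~\ref{transfer} and Truth.

$(\Leftarrow)$ Suppose $\K_C\phi\notin X_w$. Lemmas~\ref{witness}
and~\ref{agreement} give a maximal consistent set $Y\approx_C X_w$ with
$\phi\notin Y$. Then $Y\approx_\varnothing X_0$, and the shares that the
members of $C$ have in $w$ form a sharing of $Y$ among $C$. By
Lemma~\ref{extension}, it extends to a sharing $T$ of $Y$ among $\A$. State
$w'=(Y,T,0)$ satisfies $w\sim_C w'$ and $\phi\notin X_{w'}$.
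\end{proof}

\subsection{Canonical Mechanism}

A vote requests one formula, with or without a password. That is, $V$ is the
disjoint union of $\Phi$ and $\Phi\times\mathbb{N}$.

\begin{definition}\label{granted}
For $w\in W$ and $\s\in V^C$, the set $G(w,\s)$ of granted formulae consists of
all $\psi$ for which there is a nonempty coalition $D\subseteq C$ such that
either
\begin{enumerate}
\item[(i)] $\E_D\psi\in X_w$ and $s_a=\psi$ for all $a\in D$, or
\item[(ii)] $\S_D\psi\in X_w$ and $s_a=(\psi,n_w)$ for all $a\in D$.
\end{enumerate}
Any such coalition $D$ is called a sponsor of $\psi$.
\end{definition}

Since each agent requests only one formula, \emph{sponsors of different
formulae are disjoint}. In particular, $G(w,\s)$ has at most $|C|$ elements.

\begin{definition}\label{mechanism}
For $w,u\in W$ and $\s\in V^\A$, let $(w,\s,u)\in M$ if
$(X_w/\S_\varnothing)\cup G(w,\s)\subseteq X_u$.
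\end{definition}

We show in Corollary~\ref{never halts} that this mechanism never halts. The
next lemma supplies all the transitions that we need.

\begin{lemma}\label{successor}
Let $\s\in V^C$ and let $\chi$ be the conjunction of $G(w,\s)$. If
$\S_\varnothing(\chi\to\phi)\notin X_w$, then there is a state $u$ such that
$w\to_\s u$ and $\phi\notin X_u$.
\end{lemma}
\begin{proof}
By Lemma~\ref{witness}, some maximal consistent set
$Y\supseteq X_w/\S_\varnothing$ omits $\chi\to\phi$. Thus,
$G(w,\s)\subseteq Y$ and $\phi\notin Y$. By Empty Coalition and Strategic
Truth, $X_w/\K_\varnothing\subseteq X_w/\S_\varnothing\subseteq Y$. Hence,
$Y\approx_\varnothing X_w\approx_\varnothing X_0$ by Lemma~\ref{agreement}, and
$Y=X_u$ for some state $u$ by Corollary~\ref{enough}.

Extend $\s$ to $\s'\in V^\A$ by letting all agents outside $C$ vote $\top$.
None of them belongs to a sponsor of any formula other than $\top$, so
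$G(w,\s')\subseteq G(w,\s)\cup\{\top\}\subseteq X_u$. Therefore,
$(w,\s',u)\in M$.
\end{proof}

\begin{lemma}\label{S lemma}
$\S_C\phi\in X_w$ iff there is $\s\in V^C$ such that $\phi\in X_u$ whenever
$w\to_\s u$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $s_a=(\phi,n_w)$ for all $a\in C$, and suppose that
$(w,\s',u)\in M$, where $\s'$ extends $\s$. If $C\ne\varnothing$, then
$\phi\in G(w,\s')$ by clause~(ii). If $C=\varnothing$, then
$\phi\in X_w/\S_\varnothing$. In both cases, $\phi\in X_u$.

$(\Leftarrow)$ Suppose $\S_C\phi\notin X_w$ and consider any $\s\in V^C$. Let
$\chi$ be the conjunction of $G(w,\s)$. Each $\psi\in G(w,\s)$ has a sponsor
$D\subseteq C$ with $\S_D\psi\in X_w$; under clause~(i) this is due to
Strategic Truth. The sponsors are disjoint, so $\S_C\chi\in X_w$ by
Lemma~\ref{lifting}. Hence, $\S_\varnothing(\chi\to\phi)\notin X_w$ by
Lemma~\ref{key}. Lemma~\ref{successor} gives a state $u$ with $w\to_\s u$ and
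$\phi\notin X_u$.
\end{proof}

By Nontermination, $\S_\A\bot\notin X_w$. So, by Lemma~\ref{S lemma}, for each
$\s\in V^\A$ there is a state $u$ with $(w,\s,u)\in M$.

\begin{corollary}\label{never halts}
$(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ is an epistemic transition system.
\end{corollary}

We now come to the step for which harmony was introduced.

\begin{lemma}\label{H lemma}
$\E_C\phi\in X_w$ iff there is $\s\in V^C$ such that $\phi\in X_u$ whenever
$w\sim_C w'\to_\s u$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $s_a=\phi$ for all $a\in C$, and suppose that $w\sim_C w'$
and $(w',\s',u)\in M$, where $\s'$ extends $\s$. By Corollary~\ref{transfer},
$\E_C\phi\in X_{w'}$. If $C\ne\varnothing$, then $\phi\in G(w',\s')$ by
clause~(i). If $C=\varnothing$, then $\phi\in X_{w'}/\S_\varnothing$ by
Strategic Truth. In both cases, $\phi\in X_u$.

$(\Leftarrow)$ Suppose $\E_C\phi\notin X_w$ and consider any $\s\in V^C$. Let
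$\chi$ be the conjunction of the formulae that clause~(i) puts into $G(w,\s)$.
Their sponsors are disjoint, so $\E_C\chi\in X_w$ by Lemma~\ref{lifting}.
Hence, $\K_C\S_\varnothing(\chi\to\phi)\notin X_w$ by Lemma~\ref{key}. By
Lemma~\ref{K lemma}, there is a state $w'$ such that
\[
w\sim_C w'\quad\text{and}\quad\S_\varnothing(\chi\to\phi)\notin X_{w'}.
\]
Neither property depends on the password of $w'$, so we may take $n_{w'}$ to
differ from the finitely many passwords that occur in $\s$. Then clause~(ii)
puts nothing into $G(w',\s)$. Clause~(i) puts the same formulae into $G(w',\s)$
as into $G(w,\s)$, by Corollary~\ref{transfer}. Thus, $\chi$ is the conjunction
of $G(w',\s)$, and Lemma~\ref{successor} gives a state $u$ with $w'\to_\s u$
and $\phi\notin X_u$.
\end{proof}

\subsection{Final Steps}

\begin{lemma}\label{truth}
$w\Vdash\phi$ iff $\phi\in X_w$, for all $w\in W$ and $\phi\in\Phi$.
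\end{lemma}
\begin{proof}
We use induction on $\phi$. Variables are covered by the definition of $\pi$,
and Boolean connectives by the maximality and consistency of $X_w$. For the
modalities, the induction hypothesis turns clauses 4, 5, and 6 of
Definition~\ref{sat} into the right-hand sides of Lemmas~\ref{K lemma},
\ref{S lemma}, and~\ref{H lemma}.
\end{proof}

\begin{theorem}\label{completeness}
If $X\nvdash\phi$, then some state of some epistemic transition system
satisfies all formulae of $X$ but not $\phi$. In particular, a formula that is
true in all states of all epistemic transition systems is a theorem.
\end{theorem}
\begin{proof}
By Lindenbaum's lemma, some maximal consistent set $X_0\supseteq X$ omits
$\phi$. By Corollary~\ref{enough}, the canonical system for $X_0$ has a state
$w$ with $X_w=X_0$. By Lemma~\ref{truth}, this state is as required.
\end{proof}

\section{Conclusion}\label{conclusion section}

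For $X=\varnothing$, Theorems~\ref{soundness} and~\ref{completeness} are the
soundness and completeness theorems of Naumov and Tao. The proof above has no
tree, no induction along paths, and no simultaneous extension of two sets of
formulae. Apart from $X_0$, every maximal consistent set that it constructs
comes from Lemma~\ref{witness}, the textbook existence lemma for a normal
modality. This is possible because a fixed strategy asks for only finitely many
formulae, so that its failure can be expressed through the normal modalities
$\K_C$ and $\S_\varnothing$.

\end{document}
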